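Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# One-Sided Bounds for Overfitting Reduce to Two-Sided Bounds for Dominated Losses

Overfitting is a one-sided event: only an excess of the test error over the training error matters. The general tools for bounding it, from diversity coefficients to Rademacher averages and chaining, control deviations of both signs. They can be vacuous for methods that hardly overfit [4, 5]. Vapnik and Chervonenkis [2, 3] found what one-sidedness means asymptotically. A bounded family of losses obeys the one-sided uniform law of large numbers if and only if it can be approximated from below, arbitrarily well in the mean, by families whose entropy grows at an arbitrarily small linear rate. Their criterion says nothing about a given sample size. Vorontsov [1] asked for tight bounds at a given size, and whether overfitting depends on properties that the theory has overlooked.

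In this paper, a non-asymptotic counterpart of the Vapnik–Chervonenkis criterion is proved. It holds for any finite family of real losses, provided that the training set is no longer than the test set, and for any countable, uniformly bounded family under independent sampling. Every one-sided uniform bound, in the mean or in the mean over a tail, follows up to an absolute constant factor from a two-sided bound for a family of pointwise smaller losses. As a consequence, two-sided uniform convergence of such minorants gives the exact order of the expected overfitting of every penalized empirical risk minimization method over a finite family.

We use the setting of [1], with real losses allowed. Let $\mathbb X$ be a general sample of $L$ objects and let $A$ be a finite set of algorithms. Each $a\in A$ has a loss vector $I_a\colon\mathbb X\to\mathbb R$. The training set $X$ is uniformly distributed over the $\ell$-element subsets of $\mathbb X$, and the test set $\bar X=\mathbb X\setminus X$ has $k=L-\ell$ objects. Throughout, $1\le\ell\le k$. For $f\colon\mathbb X\to\mathbb R$ and $S\subseteq\mathbb X$, put

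$$n(f,S)=\sum_{x\in S}f(x),\qquad \nu(f,S)=\frac{n(f,S)}{|S|},\qquad \delta(f,X)=\nu(f,\bar X)-\nu(f,X).$$

A learning method $\mu$ maps training sets to algorithms, and its overfitting is $\delta_\mu=\delta(I_{\mu(X)},X)$. We call $\mu$ a penalized empirical risk minimization method if $\mu(X)$ minimizes $\nu(I_a,X)+c(a)$ for some fixed $c\colon A\to\mathbb R$. Ties may be broken arbitrarily.

For a random variable $\Theta$ and $\eta\in(0,1]$, its mean over the worst fraction $\eta$ of outcomes is

$$T_\eta(\Theta)=\sup\{\eta^{-1}\mathsf E\,\Theta\chi:\ 0\le\chi\le1,\ \mathsf E\chi=\eta\}.$$

This functional is monotone and sublinear, and $T_\eta\ge T_1=\mathsf E$.

**Definition 1.** A function $b\colon A\to\mathbb R$ is an $\eta$-*bound* for a family $F=(F_a)_{a\in A}$ if

$$T_\eta\Big(\max_{a\in A}\big(\delta(F_a,X)-b(a)\big)\Big)\le0.$$

In that case, with probability at least $1-\eta$, the inequality $\delta(F_a,X)\le b(a)$ holds for all $a$ simultaneously. Since $\mathsf E\delta(F_a,X)=0$, every $\eta$-bound is nonnegative.

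**Splitting effect.** Algorithms with many errors are rarely selected, and a threshold common to all of $A$ ignores this [1]. For this reason, $b$ is allowed to depend on $a$.

**Domination effect.** An algorithm can look far worse on $X$ than it really is, because a few of its errors all fall into $X$. This spoils two-sided bounds but causes no overfitting, and such errors can be erased at a small price. The pointwise order on error vectors has already been used for upper bounds in the combinatorial theory [6].

**Definition 2.** A family $J=(J_a)$ is a *minorant* of $I$ if $J_a\le I_a$ pointwise for all $a$. Its *gaps* are $\Delta_a=n(I_a-J_a,\mathbb X)/k$. An $\eta$-*certificate* is a pair $(J,b)$ in which $J$ is a minorant and $b$ is an $\eta$-bound for both $J$ and $-J$.

For every partition,

$$\delta(I_a,X)\le\delta(J_a,X)+\Delta_a.\tag{1}$$

Thus each certificate yields the $\eta$-bound $b(a)+\Delta_a$ for $I$. The main result is that, up to a constant factor, there are no other bounds. Put $K=10^4$.

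**Theorem 1.** *Let $\ell\le k$, and let $\eta=1$ or $0<\eta\le1/2$. For every $\eta$-bound $b_0$ for $I$, there is an $\eta$-certificate $(J,b)$ such that*

$$b(a)+\Delta_a=Kb_0(a)\quad\text{for all }a\in A.$$

*If the losses lie in $[0,1]$, one can take $J_a\ge I_a-16$.*

For example, suppose that the losses lie in $[0,1]$ and that $\mathsf P[\max_a\delta(I_a,X)\ge\varepsilon]\le\eta\varepsilon$, where $\eta\le1/2$. Then the constant $2\varepsilon$ is an $\eta$-bound. Hence some minorant with gaps at most $2K\varepsilon$ satisfies

$$\mathsf P\big[\max_a|\delta(J_a,X)|>2K\varepsilon\big]\le2\eta.$$

The best guarantee that certificates give for a method $\mu$ is

$$\mathcal B_\eta(\mu)=\inf_{(J,b)}T_\eta\big(b(\mu(X))+\Delta_{\mu(X)}\big),$$

where the infimum is over all $\eta$-certificates. It depends on $\mu$ only through the probabilities $P_a=\mathsf P[\mu(X)=a]$.

**Theorem 2.** *Let $\ell$, $k$, and $\eta$ be as in Theorem 1. Let $\mu$ be a penalized empirical risk minimization method, and let $a_0$ minimize $\nu(I_a,\mathbb X)+c(a)$. Then*

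$$T_\eta(\delta_\mu)\le\mathcal B_\eta(\mu)\le 2K\,T_\eta(\delta_\mu)+K\,T_\eta\big(-\delta(I_{a_0},X)\big).$$

*In particular, $\mathsf E\delta_\mu\le\mathcal B_1(\mu)\le2K\,\mathsf E\delta_\mu$.*

The last term in the display involves a single algorithm. For binary losses, it is computed from the hypergeometric distribution.

Under *independent sampling*, $X$ consists of $\ell$ independent points with a law $\mathcal P$. We then put $\delta(f,X)=\mathcal Pf-\nu(f,X)$ and $\Delta_a=\mathcal P(I_a-J_a)$, where $\mathcal Pf=\int f\,d\mathcal P$. We also write $\Omega_\ell(F)=\mathsf E\sup_a\delta(F_a,X)$.

**Theorem 3.** *Under independent sampling, Theorem 1 holds for every countable family of measurable losses with values in $[0,1]$, with suprema in place of maxima. In particular, for every $\ell$,*

$$\Omega_\ell(I)\le\inf_{J\le I}\Big(\sup_a\Delta_a+\max\{\Omega_\ell(J),\Omega_\ell(-J)\}\Big)\le2K\,\Omega_\ell(I).$$

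These are structural statements. The constant $K$ has not been optimized, and the minorant, like the exact formulas in [1], depends on the whole general sample or on $\mathcal P$.

**Earlier work.** Two-sided suprema are well understood. Building on the Bernoulli theorem of Bednorz and Latała [7], Bednorz and Martynek decomposed them into a chaining part and a positive process (see [8, 9]). Park and Pham [10] described positive processes. These results do not determine the one-sided supremum, which can be smaller by an unbounded factor (Theorem 4 below). Theorem 3 reduces the one-sided problem to the two-sided one.

In reply to [5], Negrea, Dziugaite, and Roy [11] proposed applying uniform convergence to a surrogate family, and they constructed surrogates for particular predictors. Theorem 2 shows that, for penalized empirical risk minimization, a surrogate family of losses always exists and can be chosen pointwise smaller. To my knowledge, no constant-factor form of the criterion in [2] has been published.

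The proof fixes the law of the selected algorithm, following Liu [12]. Lemma 2 adapts the Cauchy-noise argument of Liu and Zadik [13] to a random set of observed objects, and Lemma 3 is chaining with mutual information, as in [13, 14]. Both are proved in full. The steps specific to one-sided deviations are Lemmas 1 and 4. The latter uses the generating objects of [1] in a deletion argument related to the sampling lemma of [15].

**A fixed law on the algorithms.** Put $p=\ell/L\le1/2$, $\|f\|=\sum_x|f(x)|$, and

$$D(f,X)=p\,n(f,\mathbb X)-n(f,X)=\frac{\ell k}{L}\,\delta(f,X).$$

Let $\alpha$ be a random index with a fixed law $\lambda$ on a finite set. Define

$$W(F)=\max\mathsf E\,D(F_\alpha,X),$$

where the maximum is over all couplings of $\alpha$ and $X$. The functional $W$ is nonnegative, sublinear in $F$, and concave in $\lambda$.

For any random element $\omega$ with finitely many values and any payoff $\Pi$, linear programming duality gives

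$$\max_{\text{couplings}}\mathsf E\,\Pi(\alpha,\omega)=\min_h\Big\{\mathsf E\max_a\big(\Pi(a,\omega)-h(a)\big)+\mathsf Eh(\alpha)\Big\}.\tag{2}$$

**Proposition.** *Let $M=\max_{a,x}|F_a(x)-\nu(F_a,\mathbb X)|$. There is a family $J$ with $F-16M\le J\le F$ and*

$$W(J)+W(-J)+4p\,\mathsf E\|F_\alpha-J_\alpha\|\le K\,W(F).$$

Adding a constant to $f$ does not change $D(f,X)$. In proving the Proposition, we may therefore assume that $n(F_a,\mathbb X)=0$ for all $a$, so that $|F_a|\le M$. Indices of probability zero are discarded; for them we take $J_a=F_a$.

For $S\subseteq\mathbb X$, let

$$B(F,S)=\max\mathsf E\sum_{x\in S}\sigma_xF_\alpha(x),$$

where the maximum is over couplings of $\alpha$ with a uniform vector $\sigma\in\{\pm1\}^S$. Let $Z$ contain each object independently with probability $p$.

**Lemma 1.** $\mathsf EB(F,Z)\le6W(F)$.

**Proof.** For $|S|=\ell$, put $F^S_a=F_a+n(F_a,S)/k$. Draw $S$ uniformly, and then draw $(\alpha,\sigma)$ from a coupling optimal for $B(F^S,S)$. The conditional law of $\alpha$ is always $\lambda$, so $\alpha$ is independent of $S$.

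Let $S^\pm=\{x\in S:\sigma_x=\pm1\}$. Form $X$ by adding to $S^-$ a uniformly chosen $|S^+|$-element subset of $\mathbb X\setminus S$. This is possible because $\ell\le k$, and $X$ is uniform by symmetry. Since $F_\alpha$ sums to zero,

$$\begin{aligned}\mathsf E[D(F_\alpha,X)\mid S,\sigma,\alpha]&=-n(F_\alpha,S^-)+\frac{|S^+|}{k}\,n(F_\alpha,S)\\&=\frac12\sum_{x\in S}\sigma_xF^S_\alpha(x)+\frac{\ell-k}{2k}\,n(F_\alpha,S).\end{aligned}$$

The last term has mean zero by independence. Hence $\mathsf EB(F^S,S)\le2W(F)$.

Next, $F_a=F_a^S-p\,\nu(F^S_a,S)$. On $S$, the constant $\nu(F_a^S,S)$ is the average of $F_a^S$ over all permutations of $S$. The functional $B(\cdot,S)$ is sublinear, even, and invariant under these permutations. Therefore $B(F,S)\le(1+p)B(F^S,S)$, which gives $\mathsf EB(F,S)\le3W(F)$.

Finally, $B(F,\cdot)$ is monotone and is subadditive on disjoint sets. Split $Z$ at random into $\lceil|Z|/\ell\rceil$ parts of size at most $\ell$. The expected number of parts is at most $2$, and the lemma follows. ∎

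Consider an auxiliary experiment in which $\alpha$, $Z$, and standard Cauchy variables $\zeta_x$ are independent. For $s>0$, the observation is

$$O^s=\big(Z,(Y^s_x)_{x\in Z}\big),\qquad Y_x^s=F_\alpha(x)+s\zeta_x.$$

Let $O^s_{-x}$ be the same observation with $Z$ replaced by $Z\setminus\{x\}$. For each $x\in\mathbb X$, use fresh randomness to draw $V^s(x)$ from the conditional law of $F_\alpha(x)$ given $O^s_{-x}$. The pair $(F_\alpha(x),V^s(x))$ is independent of the noise at $x$ and of whether $x\in Z$. Writing $\mathcal I$ for mutual information, put

$$\varphi_s(t)=\frac{t^2}{4s^2+t^2},\qquad d(s)=p\sum_{x\in\mathbb X}\mathsf E\varphi_s\big(F_\alpha(x)-V^s(x)\big),\qquad \iota(s)=\mathcal I(\alpha;O^s).$$

**Lemma 2.** *There is $\theta\in[1,2]$ such that the numbers $s_j=\theta2^{-j}$, $j\in\mathbb Z$, satisfy*

$$R:=\sum_js_jd(s_j)\le27.2\,W(F),\qquad\sum_js_j\iota(s_j)\le3R.$$

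**Proof.** Condition on $Z=S$, and let $h$ be optimal in (2) for $B(F,S)$. Define

$$\psi(s)=h(\alpha)+\max_a\Big\{\sum_{x\in S}\big(|Y^s_x-F_\alpha(x)|-|Y_x^s-F_a(x)|\big)-h(a)\Big\}.$$

This function is continuous and piecewise linear. Taking $a=\alpha$ shows that $\psi(0)\ge0$. For large $s$, the summand equals $(F_a(x)-F_\alpha(x))\operatorname{sign}\zeta_x$. Since $\alpha$ is independent of $\zeta$, it follows that $\mathsf E\psi(\infty)=B(F,S)$.

The first maximizer $\hat a$ minimizes $\sum_{x\in S}|Y_x^s-F_a(x)|+h(a)$, so it is a function of the observation alone. For almost every $s$,

$$\psi'(s)=\sum_{x\in S}\big(|\zeta_x|-\tau_x\zeta_x\big),\qquad\tau_x=\operatorname{sign}\big(Y_x^s-F_{\hat a}(x)\big).\tag{3}$$

A summand equals $2|\zeta_x|$ if $\tau_x\ne\operatorname{sign}\zeta_x$, and it is zero otherwise.

Fix $x\in S$ and condition on $O^s_{-x}$. Then $v=F_\alpha(x)$ and $v'=V^s(x)$ are independent and identically distributed, and $\tau_x$ is a function of $y=Y^s_x$. Put $q(t)=t^+/(s^2+t^2)$. By the form of the Cauchy density, the conditional mean of the summand in (3) is at least

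$$\frac2\pi\int\min\{\mathsf Eq(y-v),\mathsf Eq(v'-y)\}\,dy\ \ge\ \frac2\pi\,\mathsf E\int\min\{q(y-v),q(v'-y)\}\,dy.$$

If $t=v'-v>0$ and $0\le z\le t/2$, then both $q(z)$ and $q(t-z)$ are at least $z/(s^2+t^2/4)$. For the second, use $t-z\ge z$ and $z(t-z)\le t^2/4$. The inner integral is therefore at least $\varphi_s(t)$ when $t>0$. By the symmetry of $v$ and $v'$, the summand has conditional mean at least $\pi^{-1}\mathsf E\varphi_s(v-v')$.

Integrate (3) over $s$ and average over $Z$. Tonelli's theorem and Lemma 1 give

$$\int_0^\infty d(s)\,ds\le\pi\,\mathsf EB(F,Z)\le6\pi W(F).$$

The left side equals $\int_1^2R\,d\theta/\theta$. Since $6\pi/\ln2<27.2$, some $\theta$ satisfies the first inequality of the lemma.

For the second, let $Y^{2s}_x=Y^s_x+s\zeta'_x$, where the $\zeta'_x$ are new independent Cauchy variables. This gives $O^{2s}$ its correct law, and

$$\iota(s)-\iota(2s)=\mathcal I(\alpha;O^s\mid O^{2s}).$$

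Let $\kappa(v,y)$ be the conditional law of $v+s\zeta$ given $v+s\zeta+s\zeta'=y$. Given $\alpha$ and $O^{2s}$, the vector $(Y^s_x)_{x\in Z}$ has law $\bigotimes_{x\in Z}\kappa(F_\alpha(x),Y_x^{2s})$. The conditional information is at most the mean relative entropy of this law from $\bigotimes_{x\in Z}\kappa(V^{2s}(x),Y_x^{2s})$, because the latter depends only on $O^{2s}$ and fresh randomness.

Two Cauchy laws of scale $s$ whose centers differ by $t$ have relative entropy $\ln(1+t^2/(4s^2))$. This follows from the Poisson integral $\mathsf E\ln(s^2+(t+s\zeta)^2)=\ln(4s^2+t^2)$. Condition on $F_\alpha(x)$ and $V^{2s}(x)$, and call their difference $t$. By the chain rule for relative entropy, an object $x\in Z$ contributes on average

$$\ln\frac{1+t^2/(4s^2)}{1+t^2/(16s^2)}=\ln\big(1+3\varphi_{2s}(t)\big)\le3\varphi_{2s}(t).$$

Hence $\iota(s)\le\iota(2s)+3d(2s)$. Also $\iota(s)\le L\ln(1+M^2/(4s^2))\to0$ as $s\to\infty$. It follows that $\iota(s_j)\le3\sum_{i<j}d(s_i)$. Multiply by $s_j$, sum over $j$, and use $\sum_{j>i}s_j=s_i$. ∎

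**Lemma 3.** *For every $\epsilon>0$, there is a family $u$ with $|F_a-u_a|\le16M$ such that*

$$W(\pm u)\le31.5R+\epsilon,\qquad p\,\mathsf E\|F_\alpha-u_\alpha\|\le40R+\epsilon.$$

**Proof.** Fix integers $j_0<j_1$ with $s_{j_0}\ge M$. Generate $O^{s_{j_1}}$, and obtain each coarser observation from the preceding one by adding noise, as above. Put $V_{j_0}=0$ and $V_j=V^{s_j}$ for $j_0<j\le j_1$. Let $w_j(x)$ be the difference $V_j(x)-V_{j-1}(x)$ clipped to $[-3s_j,3s_j]$. Define

$$U=\sum_{j_0<j\le j_1}w_j,\qquad u_a=\mathsf E[U\mid\alpha=a].$$

For a fixed object $x$, write $e_j=|F_\alpha(x)-V_j(x)|$ and $\phi_j=\varphi_{s_j}(e_j)$. Call $j$ bad if $e_j>s_j$. A bad index has $\phi_j\ge1/5$, and any other index has $e_j^2\le5s_j^2\phi_j$. The index $j_0$ is not bad.

If $i$ is the first bad index, no clipping occurs before $i$. Hence

$$|F_\alpha(x)-U(x)|\le e_{i-1}+\sum_{j\ge i}3s_j\le8s_i.$$

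If there is no bad index, this difference equals $e_{j_1}\le s_{j_1}$. Since every $e_j$ is at most $2M$, the difference is at most $16M$ in both cases. It is also at most $40\sum_{j>j_0}s_j\phi_j+s_{j_1}$. By Jensen's inequality,

$$p\,\mathsf E\|F_\alpha-u_\alpha\|\le40R+\ell s_{j_1}.$$

We also have

$$w_j(x)^2\le45s_j^2(\phi_j+\phi_{j-1}).\tag{4}$$

If $j$ or $j-1$ is bad, this follows from $|w_j|\le3s_j$. Otherwise it follows from $w_j^2\le2e_j^2+2e_{j-1}^2$.

Take any coupling of $\alpha$ and $X$, and run the auxiliary experiment independently of $X$ given $\alpha$. Then $\mathsf ED(u_\alpha,X)=\sum_j\mathsf ED(w_j,X)$. The vector $w_j$ is a randomized function of $O^{s_j}$, so $\mathcal I(X;w_j)\le\iota(s_j)$.

By Hoeffding's comparison theorem [16], the mean of a convex function of a sample sum is no larger without replacement than with replacement. Together with $e^t\le1+t+t^2$ for $|t|\le1$, this gives

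$$\ln\mathsf Ee^{D(f,X)}\le p\sum_xf(x)^2\qquad\text{whenever }|f|\le1.$$

Apply the Donsker–Varadhan inequality to the conditional law of $X$ given $w_j$, with $f=\pm w_j/(3s_j)$. By (4),

$$\pm\mathsf ED(w_j,X)\le3s_j\iota(s_j)+15s_j\big(d(s_j)+d(s_{j-1})\big),$$

where $d(s_{j_0})$ is to be replaced by $\ell M^2/(4s_{j_0}^2)$. By Lemma 2, the sum over $j$ is at most $(9+15+7.5)R+2\ell M^2/s_{j_0}$. It remains to take $-j_0$ and $j_1$ large. ∎

The family $u$ has small deviations of both signs, but it need not be a minorant. Replacing $u$ by $\min(F,u)$ subtracts a nonnegative vector of small mean, and such a vector could still be concentrated on the training set. The next lemma shows that this would force $F$ itself to overfit. Put

$$N(g)=\max\mathsf E\,n(g_\alpha,X)=W(-g)+p\,\mathsf En(g_\alpha,\mathbb X),$$

where the maximum is again over couplings.

**Lemma 4.** *For every family $g$, with positive and negative parts $g^+$ and $g^-$,*

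$$N(g^+)\le2N(g)+4p\,\mathsf E\|g^-_\alpha\|.$$

**Proof.** Write $G^-=p\,\mathsf E\|g_\alpha^-\|$. Choose $m$ uniformly from $\{0,\dots,\ell\}$, and let $\xi$ be a uniform $m$-element subset of $X$. Let $N'$ be defined like $N$, with $\xi$ in place of $X$.

Given $X$, each of its objects lies in $\xi$ with probability $1/2$. Given $\xi$, each object outside $\xi$ lies in $X$ with probability $(\ell-m)/(L-m)\le p$. Extending couplings in these two ways gives

$$N(g^+)\le2N'(g^+),\qquad N'(g)\le N(g)+G^-.$$

It suffices to prove that $N'(g^+)\le N'(g)+G^-$.

Let $h$ be optimal in (2) for $N'(g)$. Fix an order on the indices, and let $\hat a(S)$ be the first maximizer of the score

$$n(g_a^+,S)-p\|g_a^-\|-h(a).$$

Only objects with $g_a(x)>0$ can be generating for $a$. Indeed, if $g_a(x)\le0$, deleting $x$ leaves the score of $a$ unchanged and increases no other score. Thus $\hat a(S\cup\{x\})=a$ implies $\hat a(S)=a$.

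For $x\notin S$ and $|S|<\ell$,

$$\frac{\mathsf P[\xi=S\cup\{x\}]}{\mathsf P[\xi=S]}=\frac{|S|+1}{L-|S|}\le\frac{\ell}{k}=\frac p{1-p}.$$

Consequently, $\mathsf P[x\in\xi,\ \hat a(\xi)=a]\le p\,\mathsf P[\hat a(\xi)=a]$ whenever $g_a(x)\le0$. Multiplying by $g_a^-(x)$ and summing gives $\mathsf En(g^-_{\hat a},\xi)\le p\,\mathsf E\|g^-_{\hat a}\|$.

The expected maximal score is therefore at most

$$\mathsf E\big(n(g_{\hat a},\xi)-h(\hat a)\big)\le N'(g)-\mathsf Eh(\alpha).$$

On the other hand, it is at least $N'(g^+)-G^--\mathsf Eh(\alpha)$. ∎

**Proof of the Proposition.** Take $u$ from Lemma 3, and put

$$g=u-F,\qquad J=\min(F,u)=u-g^+=F-g^-,\qquad G^\pm=p\,\mathsf E\|g^\pm_\alpha\|.$$

Then $F-16M\le J\le F$. By sublinearity, $N(g)\le W(F)+W(-u)+G^+-G^-$. Lemma 4 gives

$$N(g^+)\le2\big(W(F)+W(-u)+G^++G^-\big).$$

Sublinearity also gives $W(J)\le W(u)+N(g^+)-G^+$ and $W(-J)\le W(-u)+G^+$. Therefore,

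$$\begin{aligned}W(J)+W(-J)+4G^-&\le2W(F)+W(u)+3W(-u)+6(G^++G^-)\\&\le2W(F)+366R+10\epsilon.\end{aligned}$$

We have $2+366\cdot27.2<K$. The admissible families $J$ form a compact set, so we may let $\epsilon\to0$. ∎

**Proof of Theorem 1.** Add an index $0\notin A$ with $I_0=0$. Let $\Gamma$ be the polytope of joint laws of $(\alpha,X)$ in which $X$ is uniform, $\alpha\in A\cup\{0\}$, and $\mathsf P[\alpha\ne0]=\eta$. By Definition 1, $b$ is an $\eta$-bound for $F$ exactly when

$$\mathsf E_\gamma\big(\delta(F_\alpha,X)-b(\alpha)\big)\mathbf 1_{\alpha\ne0}\le0\quad\text{for all }\gamma\in\Gamma.$$

Let $M$ be as in the Proposition for $F=I$; for losses in $[0,1]$, we have $M\le1$. We seek $J$ in the box $I-16M\le J\le I$ such that, for both signs and all $\gamma\in\Gamma$,

$$\Phi^\pm_\gamma(J):=\mathsf E_\gamma\Big(\pm D(J_\alpha,X)+p\|I_\alpha-J_\alpha\|-K\frac{\ell k}Lb_0(\alpha)\Big)\mathbf 1_{\alpha\ne0}\le0.$$

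The function $b(a)=Kb_0(a)-\Delta_a$ then completes the certificate.

The functions $\Phi_\gamma^\pm$ are affine on the box and linear in $\gamma$. By the minimax theorem, it suffices to find, for any given $\gamma,\gamma'\in\Gamma$ and $t\in[0,1]$, a point $J$ of the box with

$$t\Phi^+_\gamma(J)+(1-t)\Phi^-_{\gamma'}(J)\le0.\tag{5}$$

Let $\lambda$ be the law of $\alpha$ under $t\gamma+(1-t)\gamma'$. Take $J$, including its component $J_0$, from the Proposition for this $\lambda$. Since $W$ is nonnegative and concave in $\lambda$,

$$t\,\mathsf E_\gamma D(J_\alpha,X)\le W(J),\qquad-(1-t)\,\mathsf E_{\gamma'}D(J_\alpha,X)\le W(-J).$$

If $\eta=1$, inserting the indicator $\mathbf 1_{\alpha\ne0}$ in these expectations changes nothing. If $\eta\le1/2$, it changes their sum by at most

$$\mathsf E|D(J_0,X)|\le2p\|J_0\|\le4\lambda(0)\,p\|I_0-J_0\|.$$

Every coupling of $\lambda$ with the uniform law of $X$ belongs to $\Gamma$. The hypothesis on $b_0$ therefore gives $W(I)\le\frac{\ell k}L\mathsf Eb_0(\alpha)\mathbf 1_{\alpha\ne0}$. Thus the left side of (5) is at most

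$$W(J)+W(-J)+4p\,\mathsf E\|I_\alpha-J_\alpha\|-KW(I)\le0.\qquad∎$$

**Proof of Theorem 2.** The lower bound on $\mathcal B_\eta(\mu)$ follows from (1) and the subadditivity of $T_\eta$. It holds for every learning method.

For the upper bound, measure the splitting by

$$e(a)=\frac Lk\big(\nu(I_a,\mathbb X)+c(a)-\nu(I_{a_0},\mathbb X)-c(a_0)\big)\ge0.$$

Since $\delta(f,X)=\frac Lk(\nu(f,\mathbb X)-\nu(f,X))$, the algorithm $\mu(X)$ maximizes $\delta(I_a,X)-e(a)$. Let $\Theta$ be the maximum. Then

$$e(\mu(X))=\delta_\mu-\Theta,\qquad\delta(I_{a_0},X)\le\Theta\le\delta_\mu.$$

The function $b_0=e+T_\eta(\Theta)$ is an $\eta$-bound for $I$, and

$$T_\eta\big(b_0(\mu(X))\big)=T_\eta(\delta_\mu-\Theta)+T_\eta(\Theta)\le2T_\eta(\delta_\mu)+T_\eta\big(-\delta(I_{a_0},X)\big).$$

Apply Theorem 1 to $b_0$. ∎

**Proof of Theorem 3.** First suppose that $A$ and the probability space are finite. Take general samples consisting of copies of the points, with $L\to\infty$ and proportions tending to $\mathcal P$. The law of the training sample converges to the product law, and test frequencies converge to expectations. Hence $b_0+o(1)$ is an $\eta$-bound on these general samples.

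Apply Theorem 1, and average the resulting minorant over permutations of the copies of each point. By convexity, the conclusion is preserved. The averaged minorants are functions on the original space with values in $[-16,1]$. Any limit point has the required properties.

In general, choose finite sets $A_m\uparrow A$ and increasing finite $\sigma$-fields $\mathcal F_m$ whose union generates all the $I_a$. By Jensen's inequality, $b_0$ is an $\eta$-bound for the conditional expectations $\mathsf E[I_a\mid\mathcal F_m]$, $a\in A_m$. The finite case gives minorants $J_a^m$ of these. Along a subsequence, $J_a^m$ converges weakly in $L^2(\mathcal P)$ to some $J_a$, for every $a$. Martingale convergence gives $I_a-16\le J_a\le I_a$ after a modification on a null set.

For each finite $A'\subseteq A$, the functionals

$$J\mapsto T_\eta\Big(\max_{a\in A'}\big(\pm\delta(J_a,X)+\mathcal P(I_a-J_a)-Kb_0(a)\big)\Big)$$

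are convex and norm-continuous, hence weakly lower semicontinuous. They are therefore nonpositive at the limit. Monotone convergence as $A'\uparrow A$ proves the first assertion. The displayed inequalities in the theorem follow from (1) and from the case $\eta=1$, $b_0\equiv\Omega_\ell(I)$. ∎

We conclude with two special cases showing that neither part of a certificate can be dropped. The first also locates the content of Theorem 1 for $\eta=1$: a factor $k/\ell$ is elementary, and a minorant is needed to remove it.

**Theorem 4.** *If $b_0$ is a $1$-bound for $I$, then $(I,\frac k\ell b_0)$ is a $1$-certificate. This factor cannot be improved when $J=I$. Namely, let $A$ consist of all binary error vectors with exactly $\ell$ errors. There is an empirical risk minimization method with $\delta_\mu\equiv\ell/k$ such that every $1$-certificate $(I,b)$ has $\mathsf Eb(\mu(X))\ge1$. The certificate $J=0$, $b=0$ gives the exact value $\ell/k$.*

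**Proof.** Let $X'$ be a uniform $\ell$-element subset of $\bar X$. Then $X'$ is uniform and $\mathsf E[\delta(f,X')\mid X]=-\frac\ell k\delta(f,X)$. The first assertion follows from Jensen's inequality.

For the example, identify an algorithm with its set of errors. The bipartite disjointness graph on the $\ell$-element sets is regular of positive degree, so it has a perfect matching $X\mapsto\mu(X)$. This method makes no training errors, $\delta_\mu=\ell/k$, and $\mu(X)$ is uniform on $A$. Since $\delta(I_X,X)=-1$, any $1$-bound $b$ for $-I$ satisfies $\mathsf Eb(\mu(X))=\mathsf Eb(X)\ge1$. The zero minorant has all gaps equal to $\ell/k$. ∎

One might hope that larger gaps and a much larger sample would make the deviations of the minorant negligible. This is false.

**Theorem 5.** *For any positive integers $r$ and $m$, there is a finite family of binary losses on a finite probability space with the following properties under independent sampling. First, $\Omega_{r^2}(I)\le3/r$. Second, every minorant with all gaps at most $1/2$ has $\Omega_m(J)\ge1/(4r)$.*

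**Proof.** Let $\Lambda=\{1,\dots,r\}\times\{1,\dots,m\}$. Let $\mathcal P$ be uniform on $\{1,\dots,r\}\times\{1,\dots,t\}^\Lambda$, where $t$ is large. The first component divides the space into regions $H_1,\dots,H_r$. Call two points linked if their strings have a symbol in common. Let $A$ consist of all sets $a$ in which any two points from different regions are linked, and put $I_a=1-\mathbf 1_a$.

For large $t$, a sample of size $r^2$ contains a linked pair with probability at most $1/r$. If it contains none, the sample points in any $a\in A$ lie in a single region. The frequencies of the regions have means $1/r$ and total variance at most $1/r^2$. The expected largest frequency is thus at most $2/r$, and $\Omega_{r^2}(I)\le3/r$.

Construct a random set $\alpha=\{y_v:v\in\Lambda\}$ with $y_{(i,j)}\in H_i$ as follows. For each unordered pair $v,v'$ with different first components, draw one uniform symbol. Put it in position $v'$ of $y_v$ and in position $v$ of $y_{v'}$. Fill the remaining positions with uniform symbols. All draws are independent. Then $\alpha\in A$, and, for each fixed $i$, the points $y_{(i,1)},\dots,y_{(i,m)}$ are independent and uniform on $H_i$.

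Fix $i$. Independently for each $j\le m$, let the $j$th sample point be $y_{(i,j)}$ with probability $1/r$, and a fresh uniform point outside $H_i$ otherwise. This sample has law $\mathcal P^m$. Since $J_\alpha\le0$ on $\alpha$,

$$\Omega_m(J)\ge\mathsf E\delta(J_\alpha,X)\ge\mathsf E\,\mathcal P(J_\alpha\mathbf 1_{H_i}).$$

Summing over $i$ gives

$$r\,\Omega_m(J)\ge\mathsf E\,\mathcal PJ_\alpha\ge1-\mathsf E\mathcal P(\alpha)-\max_a\Delta_a.$$

Since $\mathcal P(\alpha)\le m/t$, the right side is at least $1/4$ for large $t$. ∎

## REFERENCES

1. K. V. Vorontsov, Dokl. Math. **80** (3), 793–796 (2009).
2. V. N. Vapnik and A. Ya. Chervonenkis, Pattern Recogn. Image Anal. **1** (3), 283–305 (1991).
3. V. Vapnik, *Statistical Learning Theory* (Wiley, New York, 1998).
4. S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, J. Machine Learning Res. **11**, 2635–2670 (2010).
5. V. Nagarajan and J. Z. Kolter, in *Advances in Neural Information Processing Systems* (2019), Vol. 32.
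6. K. V. Vorontsov and A. A. Ivahnenko, Lect. Notes Comput. Sci. **6744**, 66–73 (2011).
7. W. Bednorz and R. Latała, Ann. Math. **180**, 1167–1203 (2014).
8. W. Bednorz and R. Martynek, Ann. Probab. **50**, 397–417 (2022).
9. M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. (Springer, Cham, 2021).
10. J. Park and H. T. Pham, Ann. Math. **199**, 1293–1321 (2024).
11. J. Negrea, G. K. Dziugaite, and D. M. Roy, in *Proceedings of the 37th International Conference on Machine Learning* (2020).
12. J. Liu, "Simple and Sharp Generalization Bounds via Lifting," arXiv:2508.18682.
13. J. Liu and I. Zadik, "A Bayesian Proof of the Bernoulli Theorem," arXiv:2608.11031.
14. A. R. Asadi, E. Abbe, and S. Verdú, in *Advances in Neural Information Processing Systems* (2018), Vol. 31.
15. B. Gärtner and E. Welzl, Discrete Comput. Geom. **25**, 569–590 (2001).
16. W. Hoeffding, J. Am. Stat. Assoc. **58**, 13–30 (1963).
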